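# Logarithmic Turnpike Theorems for the Unbounded Knapsack Problem, and the Exact Bound from the Two Best Items

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We prove three turnpike theorems for the unbounded knapsack problem with positive integer data and a unique best value-to-weight ratio. Huang and Morin showed that the best item, of weight $a_1$, is loaded once the capacity reaches $qa_1$, where $q$ is determined by the two highest ratios. Let $\kappa\le q$ bound the thresholds obtained by comparing each other item separately with the best one. Our first theorem replaces $q$ by $\lceil\kappa(1+\ln(q/\kappa))\rceil$, whatever the number and sizes of the items. This is never larger than $q$ and can be exponentially smaller. Our second theorem lowers the logarithm to $O(\ln y/\ln\ln y)$ for large $y=q/\kappa$. We show that this order is best possible for every integer $\kappa\ge1$. Our third theorem gives, in closed form, the least bound that depends only on the two best items and forces the best item into every optimal solution.

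**Keywords:**

Integer Programming, Knapsack Problem, Turnpike Theorems, Zero-Sum Sequences, Continued Fractions

## 1. Introduction

In the *unbounded knapsack problem* there are $n$ items. Item $j$ has weight $a_j$ and value $c_j$, and any number of units of it may be taken. One seeks the most valuable load of weight at most $b$. Index the items so that their ratios $v_j=c_j/a_j$ are non-increasing, and assume that $v_1>v_2$. A *turnpike theorem* gives a capacity from which on item 1 is loaded. Applied repeatedly, it brings any larger capacity below that level (Gilmore and Gomory, 1966).

Huang and Morin (2008) proved three such theorems, sharpening results of Hu (1969) and Garfinkel and Nemhauser (1972). With $q=\lfloor v_1/(v_1-v_2)\rfloor$, their sufficient conditions are

$$b\ge h_I=qa_1,\qquad b>h_{II}=(a_1-1)\max_{j\ge2}a_j,\qquad b\ge h_{III}=\left(\lfloor qa_2/a_1\rfloor+1\right)a_1,$$

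the last for $a_2<a_1$. Both $h_I$ and $h_{III}$ grow linearly in $q$, and a later bound of Iida (2010) also has $v_1-v_2$ as its denominator. The subject is continued in Huang *et al.* (2011) and Huang and Tang (2012). We have not had access to those two texts and make no direct comparison with them, but our sharpness results apply to any bound that uses the same data as ours.

A different approach treats the items one at a time. If $m_j$ units of item $j$ can profitably be exchanged for units of item 1, then an optimal load contains fewer than $m_j$ of them. This is a case of *threshold dominance* (Andonov *et al.*, 2000). It limits the weight of the non-best items to $\sum_{j\ge2}(m_j-1)a_j$ (see Kellerer *et al.*, 2004; Becker and Buriol, 2019), a sum that grows with $n$. Gomory's (1969) inequality $\prod_{j\ge2}(1+x_j)\le a_1$, which holds for some optimal solution of the group relaxation, cuts the sum to $\log_2a_1$ terms. Aliev *et al.* (2026) give sharp product and proximity bounds, again in terms of the size of the weights. Our main goal is to replace the sum by its *largest term*, measured in value, at the cost of a factor that is independent of $n$ and of the weights, and to find the true order of that factor.

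Section 2 fixes notation and proves the first theorem, which subsumes $h_I$. The same method also improves $h_{II}$. Section 3 proves the second theorem and a matching lower bound. Section 4 finds the exact bound obtainable from items 1 and 2, which subsumes $h_I$ and $h_{III}$. Section 5 lists open questions.

## 2. Preliminaries and the First Turnpike Theorem

The problem is to

$$\text{maximize}\ \sum_{j=1}^n c_jx_j\quad\text{subject to}\quad\sum_{j=1}^n a_jx_j\le b,\quad x_j\ge0\ \text{integer}.$$

Throughout, $n\ge2$, the $a_j$ and $c_j$ are positive integers, $b\ge0$ is an integer, and $v_1>v_2\ge\cdots\ge v_n$. We call $h$ a *turnpike bound* if, for all $b\ge h$, **every** optimal solution has $x_1\ge1$. The proofs of Huang and Morin give this form of the conclusion.

To each item $j\ge2$ attach

$$I_j=\left(\frac{c_j}{c_1},\frac{a_j}{a_1}\right],\qquad q_j=\frac{v_j}{v_1-v_j}.$$

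The interval $I_j$ has length $c_j/(c_1q_j)$, and $q_j\le q_2<q$.

Let $m_j$ be the least denominator of a fraction in $I_j$, and let $\theta_j=k_j/m_j$ be the least fraction in $I_j$ with that denominator. Thus $m_j$ is the least number of units of item $j$ that can be replaced by units of item 1 with a gain in value and no gain in weight. Put

$$\kappa_j=\frac{m_jc_j}{c_1},\qquad V(x)=\frac1{c_1}\sum_{j\ge2}c_jx_j .$$

We call $\kappa_j$ the *pairwise threshold* of item $j$. A *unit* of a solution will mean a single copy of an item $j\ge2$ in it. We need two lemmas.

**Lemma 2.1** *Let $x$ be optimal.*

*(i) Take a non-empty collection of units of $x$ and one point from the interval of each. The sum of these points is not an integer.*

*(ii) If $V(x)<K$, then $x_1\ge\lfloor b/a_1\rfloor-\lceil K\rceil+1$.*

**Proof.** (i) If the sum is an integer $k$, then $k\ge1$. Moreover, $k$ copies of item 1 weigh no more than the collection and are worth strictly more, contrary to optimality.

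(ii) Comparison with the load that uses only item 1 gives $x_1+V(x)\ge\lfloor b/a_1\rfloor$. Hence $x_1>\lfloor b/a_1\rfloor-\lceil K\rceil$. ■

The next proof uses the character method for zero-sum problems of van Emde Boas and Kruyswijk (1969), in the form given by Alford *et al.* (1994); see also Geroldinger and Schneider (1996). The product and the choice of a monomial are theirs. We add an interpolation step, which makes use of the lengths of the intervals.

**Lemma 2.2** *Let $Q$ be a positive integer and let $E_1,\dots,E_s$ be non-empty finite blocks of consecutive integers. Assume that no sum formed by taking one element from each of a non-empty subfamily of the blocks is divisible by $Q$. Let $e_i\in E_i$, and let $d_i$ be a positive integer with $Q\mid d_ie_i$. Then there are integers $Q=r_0>r_1>\cdots>r_s\ge1$ such that*

$$r_{i-1}-r_i\ge\max\{|E_i|,\ r_{i-1}/d_i\}\qquad(1\le i\le s).$$

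**Proof.** Let $R_0$ be the set of complex $Q$-th roots of unity. Given $R_{i-1}$, choose a complex linear combination $P_i(z)$ of the powers $z^e$, $e\in E_i$, for which

$$R_i=\{z\in R_{i-1}:P_i(z)\ne1\}$$

has as few elements as possible. Put $r_i=|R_i|$.

Expand $\prod_i(1-P_i(z))$. By assumption, every term other than the initial 1 has an exponent not divisible by $Q$. Hence the product sums to $Q$ over $R_0$. It is therefore non-zero at some root of unity, and $r_s\ge1$.

The function $z^{e_i}$ takes at most $d_i$ values on $R_0$. A suitable multiple of it thus equals 1 on at least $r_{i-1}/d_i$ points of $R_{i-1}$. This gives one of the two estimates.

For the other, note that $P_i$ may be $z^{\min E_i}$ times any polynomial of degree less than $|E_i|$. By interpolation it can be made equal to 1 at $\min\{|E_i|,r_{i-1}\}$ points of $R_{i-1}$. Since $r_i\ge1$, this minimum is $|E_i|$. ■

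**Theorem 2.3** *Let*

$$T=\int_0^1\max_{j\ge2}\ \min\left\{q_j,\frac{\kappa_j}{u}\right\}du .$$

*For every capacity, every optimal solution satisfies $V(x)<T$. Hence $h_A=\lceil T\rceil a_1$ is a turnpike bound. If $\max_j\kappa_j\le\kappa\le q$, then*

$$h_A\le\left\lceil\kappa\left(1+\ln\frac q\kappa\right)\right\rceil a_1. \tag{2.1}$$

**Proof.** Let $Q=a_1c_1\prod_{j\ge2}m_j$, and number the units of $x$ from 1 to $s$. If unit $i$ is a copy of item $j$, let $E_i$ be the set of integers in $QI_j$, and take $e_i=Q\theta_j$ and $d_i=m_j$. The endpoints of $QI_j$ are integers, so $|E_i|=Qc_j/(c_1q_j)$.

By Lemma 2.1(i), Lemma 2.2 applies. Writing $u_i=r_i/Q$ and using $1/m_j=c_j/(c_1\kappa_j)$, we obtain

$$\frac{c_j}{c_1}\le(u_{i-1}-u_i)\min\left\{q_j,\frac{\kappa_j}{u_{i-1}}\right\}\le\int_{u_i}^{u_{i-1}}\min\left\{q_j,\frac{\kappa_j}u\right\}du .$$

Sum over $i$. Since $u_0=1$ and $u_s>0$, we get $V(x)<T$. The turnpike bound follows from Lemma 2.1(ii). Finally,

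$$T\le\int_0^1\min\{q,\kappa/u\}\,du=\kappa\left(1+\ln\frac q\kappa\right).\qquad ■$$

The first theorem of Huang and Morin, and with it Hu's bound, is a special case.

**Corollary 2.4** *For every instance, $h_A\le h_I$.*

**Proof.** The integrand defining $T$ is less than the integer $q$. ■

**Remark 2.5:** The fraction $\theta_j$ is found by the Stern–Brocot search. Start with the lower fraction $0/1$ and the upper fraction $1/0$. Form their mediant, and stop if it lies in $I_j$. Otherwise let it replace the fraction on its side of $I_j$, and repeat. As in the continued fraction algorithm, each run of steps in one direction takes a constant number of divisions. Since $m_j\le a_1$, all the $\kappa_j$ are obtained in $O(n\log(2a_1))$ arithmetic operations. Items with $m_j=1$ are never loaded and may be deleted first. ■

**Example 2.6:** The gain can be exponential. Let $N\ge4$ be even, and let $a_1$ be the least common multiple of the integers $m$ with $N/2<m\le N$. For each such $m$, include an item of weight $a_1/m$. Let $v_1=N^2$, and let all other ratios be $N^2-1$. Then $q=N^2$, and the item of weight $a_1/m$ has $m_j=m$ and $\kappa_j<1$. By (2.1),

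$$h_A\le\lceil1+2\ln N\rceil a_1 .$$

For $N=1000$ we have $a_1>10^{432}$, and the bounds compare as follows, whichever item is listed second.

| Bound | Multiple of $a_1$ |
|---|---|
| $h_I$ | $10^6$ |
| $h_{II}$ | more than $10^{429}$ |
| $h_{III}$ | at least $1001$ |
| $\sum_j(m_j-1)a_j$ | more than $499$ |
| $h_A$ | at most $15$ |

Gomory's inequality and the conditions $x_j<m_j$ together still allow 144 items at full multiplicity, with total weight above $143a_1$. ■

Lemma 2.2 also gives a bound that uses only the weights. Each term in the sum below is at most $\max_{j\ge2}a_j$, so the sum is at most $h_{II}$.

**Proposition 2.7** *Every optimal solution has $x_1\ge1$ if*

$$b>\sum_{r=2}^{a_1}\ \max_{j\ge2}\ \min\left\{a_j,\frac{\operatorname{lcm}(a_1,a_j)}r\right\}.$$

**Proof.** Suppose an optimal solution has $x_1=0$. Fill its unused capacity with dummy units of weight 1 and value 0. No non-empty collection of units has weight divisible by $a_1$, since it could be replaced by copies of item 1 at a profit.

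Apply Lemma 2.2 with $Q=a_1$, taking $E_i=\{w\}$ and $d_i=\operatorname{lcm}(a_1,w)/w$ when unit $i$ has weight $w$. This gives

$$w\le\sum_{r=r_i+1}^{r_{i-1}}\min\{w,\operatorname{lcm}(a_1,w)/r\}.$$

For a dummy unit the summand is 1, which is at most the summand for any real item. Summing over all units contradicts the assumption on $b$. ■

## 3. The Second Turnpike Theorem

We now determine how much of the logarithm in (2.1) is needed. We work on the circle $\mathbb R/\mathbb Z$ and write $|C|$ for the measure of a subset $C$.

A finite sequence $S$ of rational points of the circle is *zero-sum free* if no non-empty subsequence sums to 0. Its *cross number* $X(S)$ is the sum of the reciprocals of the orders of its terms. Let $\Sigma(S)$ be the set of its subsequence sums, including 0. By Lemma 2.1(i), the points $\theta_j$ of the units of an optimal solution form a zero-sum free sequence. The order of $\theta_j$ is $m_j$.

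The first lemma is known (Krause and Zahlten, 1991; Girard, 2009). We include a proof for completeness.

**Lemma 3.1** *If $S$ is zero-sum free and exactly $r$ primes divide the orders of its terms, then $X(S)\le2r$.*

**Proof.** We may assume $r\ge1$. Suppose $S$ has $p$ terms of order $m$, where $p$ is the least prime factor of $m$. The subgroup of order $m/p$ has index $p$ in the subgroup of order $m$. By the pigeonhole principle applied to partial sums, some non-empty collection of these $p$ terms sums into the smaller subgroup. The collection has at least two terms.

Replace the collection by its sum. The sequence becomes shorter and stays zero-sum free. No new prime appears, and the cross number does not decrease. We may therefore assume that each order $m$ occurs at most $p-1$ times.

Let the primes be $p_1<\cdots<p_r$. Grouping the orders by their least prime factor gives

$$X(S)\le\sum_{i=1}^r\ \prod_{l>i}\frac{p_l}{p_l-1}.$$

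For $l\ge2$ we have $p_l\ge2l-1$, so $\frac{p_l}{p_l-1}\le\frac{2l-1}{2l-2}\le\sqrt{\frac{2l-1}{2l-3}}$. Also $\sum_{i\le r}(2i-1)^{-1/2}\le\sqrt{2r-1}$, by induction. Hence

$$X(S)\le\sum_{i=1}^r\sqrt{\frac{2r-1}{2i-1}}\le2r-1.\qquad ■$$

In the next two lemmas, $y\ge2$ is an integer and $t$ is the least integer with $t!>y^2$. Thus $t\ge3$, and any product of $t$ distinct primes exceeds $y^2$. Arcs are open on the left and closed on the right.

We enlarge a set of subsequence sums one term at a time, as in Erdős and Heilbronn (1964). The lower bound for $P$ in Step 2 below is a version of a counting lemma of Katz and Tao (1999).

**Lemma 3.2** *Let $C$ be a non-empty finite union of arcs of length $1/y$, with $\mu=|C|\le1/2$. Let $S$ be zero-sum free with $X(S)\ge4t$. Then $S$ has a term $\theta$, of order $m$, such that*

$$|(C+\theta)\setminus C|\ge\frac{\mu}{7m\,(2\mu)^{1/t}} .$$

**Proof.** Let $A$ be the maximum of $m\,|(C+\theta)\setminus C|/\mu$ over the terms $\theta$ of $S$, where $m$ is the order of $\theta$. Let $H_\theta$ be the subgroup generated by $\theta$. Adding the translates $C+\theta,C+2\theta,\dots$ one at a time gives

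$$|C+H_\theta|\le\mu+(m-1)|(C+\theta)\setminus C|\le(1+A)\mu. \tag{3.1}$$

Let $f$ be the indicator function of $C$, and put $g_\theta(z)=\frac1m\sum_{h\in H_\theta}f(z+h)$. The function $g_\theta$ has integral $\mu$ and is positive exactly on $C+H_\theta$. Note also that $C$ is a disjoint union of at most $y\mu$ arcs.

*Step 1: $A\ge3/16$.* The Fourier coefficient $\hat g_\theta(N)$ equals $\hat f(N)$ if $m\mid N$ and is 0 otherwise. By Cauchy–Schwarz and (3.1), $\int g_\theta^2\ge\mu/(1+A)\ge(1-A)\mu$. Parseval's identity now gives

$$\sum_{N:\ m\nmid N}|\hat f(N)|^2\le A\mu. \tag{3.2}$$

We have $\hat f(0)=\mu$, and $|\hat f(N)|\le y\mu/(\pi|N|)$ for $N\ne0$. Therefore

$$\sum_{0<|N|\le y^2}|\hat f(N)|^2\ge\mu-\mu^2-\frac{2\mu^2}{\pi^2}\ge\frac{3\mu}8 .$$

Each $N$ in this range has fewer than $t$ distinct prime factors. By Lemma 3.1, the terms of $S$ whose orders divide $N$ have cross number at most $2t\le X(S)/2$. Multiply (3.2) by $1/m$ and sum over the terms of $S$. This gives

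$$\frac{X(S)}2\cdot\frac{3\mu}8\le X(S)A\mu,$$

so $A\ge3/16$.

*Step 2: $(1+A)^t\ge1/(2\mu)$.* By Lemma 3.1, at least $t$ primes divide the orders of the terms of $S$. We can thus choose $t$ terms, repetition allowed, whose orders have least common multiple $M>y$. Let $H_1,\dots,H_t$ and $g_1,\dots,g_t$ be their subgroups and functions.

Choose $w_0$ uniformly in $C$, and then $w_i$ uniformly in $w_{i-1}+H_i$ for $i=1,\dots,t$. Let $P$ be the probability that all the $w_i$ lie in $C$. Given $w_0$, the point $w_t$ is uniform on $M$ equally spaced points. An arc of length $\ell$ contains at most $M\ell+1$ of them, so

$$P\le\frac{M\mu+y\mu}M\le2\mu .$$

For a lower bound, consider a second chain in which $z_0$ is uniform in $C$ and $z_i$ is uniform in $C\cap(z_{i-1}+H_i)$. Each step resamples uniformly within the part of a coset that lies in $C$, so every $z_i$ is uniform in $C$. Given its starting point, a path inside $C$ is $\prod_ig_i(z_{i-1})$ times as likely in the first chain as in the second. Hence $P=\mathbb E\prod_ig_i(z_{i-1})$. Two applications of Jensen's inequality give

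$$\ln P\ge\sum_i\mathbb E\ln g_i(z_{i-1})\ge-\sum_i\ln\mathbb E\frac1{g_i(z_{i-1})}.$$

Averaging over $H_i$ shows that $\int_C1/g_i=|C+H_i|$. By (3.1), each expectation on the right is therefore at most $1+A$. So $P\ge(1+A)^{-t}$, which completes Step 2.

Together the two steps give $(2\mu)^{-1/t}\le1+A\le19A/3<7A$. ■

**Lemma 3.3** *Let $J$ be an arc of length $1/y$, and let $S$ be zero-sum free with $X(S)\ge18t$. Then $S$ has a subsequence $S'$ with $X(S')\le14t+\frac12$ and $|J+\Sigma(S')|>\frac12$.*

**Proof.** Start with $S'$ empty, and write $C=J+\Sigma(S')$ and $\psi=(2|C|)^{1/t}$. We maintain the inequality $X(S')\le14t\psi$.

As long as $|C|\le1/2$, we have $X(S')\le14t$, so the unused terms have cross number at least $4t$. Add to $S'$ the unused term supplied by Lemma 3.2, and let $m$ be its order. Then $|C|$ is multiplied by $1+\varepsilon$, where $1/(7m\psi)\le\varepsilon\le1$. Since $(1+\varepsilon)^{1/t}\ge1+\varepsilon/(2t)$, the number $\psi$ increases by at least $1/(14tm)$. The inequality is preserved.

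As $S$ is finite, the process ends, and it ends with $|C|>1/2$. The last term adds at most $1/2$ to $X(S')$. ■

**Theorem 3.4** *Let $\kappa\ge\max_j\kappa_j$, let $y\ge2$ be an integer with $q\le y\kappa$, and let $t$ be the least integer with $t!>y^2$. For every capacity, every optimal solution satisfies $V(x)<34t\kappa$. Hence $h_B=\lceil34t\kappa\rceil a_1$ is a turnpike bound.*

**Proof.** Suppose that $V(x)\ge34t\kappa$. A unit of item $j$ has $m_j\ge2$ and contributes $\kappa_j/m_j\le\kappa/m_j$ to $V(x)$. We can therefore set aside two disjoint groups of units, each contributing between $\kappa$ and $3\kappa/2$.

In each group, the sum of the intervals of the units is an interval of length at least $\kappa/q\ge1/y$. Reduce these two intervals modulo 1, and choose arcs $J_1$ and $J_2$ of length $1/y$ inside them.

The points $\theta_j$ of the remaining units form a zero-sum free sequence $S$ with

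$$X(S)\ge34t-3\ge32t+\tfrac12 .$$

Apply Lemma 3.3 to $J_1$ and $S$, and then to $J_2$ and the unused terms. We obtain disjoint subsequences $S_1$ and $S_2$ such that both sets $C_i=J_i+\Sigma(S_i)$ have measure greater than $1/2$. Hence $C_1$ meets $-C_2$.

A common point yields a non-empty collection of units, and one point from the interval of each, with an integer sum. This contradicts Lemma 2.1(i). The turnpike bound follows from Lemma 2.1(ii). ■

By Stirling's formula, $t\sim2\ln y/\ln\ln y$ as $y\to\infty$. The next proposition shows that this order cannot be lowered.

**Proposition 3.5** *Let $\kappa$ and $r$ be positive integers, let $M=p_1\cdots p_r$ be the product of the first $r$ primes, and let $y\ge rM$ be an integer. There is an instance with $\max_j\kappa_j\le\kappa$, $q=y\kappa$ and $b\ge r\kappa a_1/4$ whose unique optimal solution has $x_1=0$.*

**Proof.** Put $l_i=\kappa$ if $p_i\nmid\kappa$, and $l_i=\kappa-1$ otherwise. Then $p_i\nmid l_i$ and $\kappa/2\le l_i\le\kappa$. For $1\le i\le r$ set

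$$a_1=M,\quad a_{i+1}=\frac{l_iM}{p_i},\quad v_1=y\kappa,\quad v_{i+1}=y\kappa-1,\quad b=\sum_{i=1}^r(p_i-1)a_{i+1}.$$

Then $q=y\kappa$. Since $l_i/p_i\in I_{i+1}$, we have $m_{i+1}\le p_i$ and so $\kappa_{i+1}<l_i\le\kappa$. Also $r\kappa M/4\le b<r\kappa M\le y\kappa$.

The load with $x_1=0$ and $x_{i+1}=p_i-1$ is worth $(y\kappa-1)b$. Any load of weight at most $b-1$ is worth at most $y\kappa(b-1)$, which is smaller. For a load of weight exactly $b$, reduction modulo $p_i$ gives $x_{i+1}\equiv-1\pmod{p_i}$. Hence $x_{i+1}\ge p_i-1$ for all $i$, and the load is the one above. ■

**Corollary 3.6** *Let $\kappa\ge1$ and $y\ge3$ be integers. Let $K$ be the least integer such that $Ka_1$ is a turnpike bound for all instances with $\max_j\kappa_j\le\kappa$ and $q\le y\kappa$. Then, with absolute implied constants,*

$$K=\Theta\!\left(\kappa\,\frac{\ln y}{\ln\ln y}\right).$$

**Proof.** The upper bound is Theorem 3.4. For the lower bound, use Proposition 3.5 with the largest $r$ such that $rp_1\cdots p_r\le y$. We have $r\ge1$, and $r\sim\ln y/\ln\ln y$ by the prime number theorem. ■

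## 4. The Third Turnpike Theorem

The bounds $h_I$ and $h_{III}$ use only $a_1$, $a_2$ and $v_2/v_1$. Huang and Morin showed that they are attained for certain values of these data. We now find the best bound for all values.

Write $k/m$ for $\theta_2$. Let $k''/m''$ and $k'/m'$ be the lower and upper fractions at the end of the search in Remark 2.5. Then

$$k=k'+k'',\qquad m=m'+m'',\qquad k'm''-k''m'=1,\qquad k''c_1\le m''c_2 .$$

The integers

$$D'=k'a_1-m'a_2,\qquad D''=m''a_2-k''a_1$$

are positive. Define

$$h_C=\max\left\{\left\lfloor\frac{(D'-1)q_2}{a_1}\right\rfloor a_1+(m-1)a_2+D',\ \ \left\lfloor\frac{(D''-1)q_2}{a_1}\right\rfloor a_1+(m'-1)a_2+D''\right\},$$

where the second entry is omitted if $m'=0$.

For integers $i$ and $j$, put

$$\lambda(i,j)=ia_1+ja_2,\qquad\rho(i,j)=\frac{ic_1+jc_2}{v_2}=\lambda(i,j)+\frac{ia_1}{q_2}.$$

Call an integer $b$ *covered* if $\lambda(i,j)\le b<\rho(i,j)$ for some $i\ge1$ and $j\ge0$. The successor rule in the next proof is the one behind the three-gap theorem (Sós, 1958). Rødseth (1978) uses continued fractions in a similar spirit for the Frobenius problem.

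**Lemma 4.1** *The largest integer that is not covered is $h_C-1$.*

**Proof.** Replacing $(i,j)$ by $(i+k,j-m)$ does not increase $\lambda$ and does increase $\rho$. So it is enough to use pairs with $0\le j<m$. We may allow every integer $i$, since the interval $[\lambda,\rho)$ is empty when $i\le0$.

As $k$ and $m$ are coprime, these pairs correspond bijectively to the integers $\sigma=im+jk$. The pair with index $\sigma+1$ is

$$(i+k',\,j-m')\ \text{ if } j\ge m',\qquad (i-k'',\,j+m'')\ \text{ if } j<m'.$$

In the first case $\lambda$ increases by $D=D'$, and $\rho$ by $D'+k'a_1/q_2>0$. In the second case $\lambda$ increases by $D=D''$, and $\rho$ by $(m''c_2-k''c_1)/v_2\ge0$. Thus the integers $\lambda_\sigma$ increase strictly, and the numbers $\rho_\sigma$ do not decrease.

It follows that an integer $b$ with $\lambda_\sigma\le b<\lambda_{\sigma+1}$ is covered exactly when $b<\rho_\sigma$. This range contains an uncovered integer exactly when $\lambda_{\sigma+1}-1$ is uncovered, that is, when

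$$ia_1/q_2\le D-1 .$$

Maximize $\lambda_{\sigma+1}=ia_1+ja_2+D$ under this condition. The cases $m'\le j<m$ and $0\le j<m'$ give the two entries of $h_C$. ■

**Theorem 4.2** *For every instance, $h_C$ is a turnpike bound.*

**Proof.** Let $b\ge h_C$. By Lemma 4.1, $b$ is covered by some pair $(i,j)$. Then $i$ copies of item 1 and $j$ copies of item 2 fit and are worth more than $v_2b$. No load without item 1 is worth more than $v_2b$. ■

The first and third theorems of Huang and Morin both follow.

**Corollary 4.3** *For every instance, $h_C\le\min\{h_I,h_{III}\}$.*

**Proof.** For $i\ge q$ we have $ia_1/q_2>a_1$, so the pairs $(i,0)$ cover all $b\ge h_I$. For $i=\lfloor qa_2/a_1\rfloor+1$ we have $ia_1/q_2>a_2$, so the pairs $(i,j)$ with $j\ge0$ cover all $b\ge h_{III}$. ■

**Example 4.4:** Let $a_1=1000$, $a_2=618$, $v_1=1000$ and $v_2=999$, with any further items of ratio at most 999. Then $h_I=1{,}000{,}000$, $h_{II}\ge617{,}382$ and $h_{III}=619{,}000$.

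The search ends at $k/m=21/34$, with $k'/m'=13/21$ and $k''/m''=8/13$. So $D'=22$, $D''=34$ and

$$h_C=\max\{40{,}416,\ 44{,}394\}=44{,}394.\qquad ■$$

The bound $h_C$ is sharp for every value of its data.

**Proposition 4.5** *For any $a_1$, $a_2$ and rational $v_2/v_1\in(0,1)$, there is an instance with these data in which some optimal solution for $b=h_C-1$ has $x_1=0$.*

**Proof.** If $b=0$, take the empty load. Otherwise scale the values so that $v_2$ is an integer, and add to items 1 and 2 a third item of weight $b$ and value $v_2b$. Since $b$ is not covered, no feasible load of items 1 and 2 is worth more than $v_2b$. So the third item alone is optimal. ■

Gains like that of Example 4.4 are typical. Recall that $h_I=qa_1$ and $h_{III}>qa_2$.

**Proposition 4.6** *Fix $a_1$ and $v_2/v_1$ with $q\le a_1$, and let $0<\varepsilon<1$. For all but at most $12\varepsilon a_1$ of the weights $a_2\in\{1,\dots,a_1\}$, we have $h_C\le9a_1\sqrt q/\varepsilon$.*

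**Proof.** Let $N=\lceil\sqrt q\,\rceil$. Dirichlet's approximation theorem gives a reduced fraction $p/r$ with $1\le r\le N$, $0\le p\le r$ and $|a_2/a_1-p/r|<1/(rN)$. The number of weights $a_2$ for which $r\le\varepsilon N$ is at most

$$\sum_{r\le\varepsilon N}2r\left(\frac{2a_1}{rN}+1\right)\le4\varepsilon a_1+2\varepsilon^2N^2\le12\varepsilon a_1 .$$

Now let $r>\varepsilon N$. For $0\le j<r$, the point $ja_2/a_1$ is at distance less than $1/r$ from $jp/r$. Modulo 1, these points therefore leave gaps shorter than $3/r$. So every $b$ satisfies $0\le b-\lambda(i,j)<3a_1/r$ for some integer $i$ and some $0\le j<r$.

If $b\ge(3q/r+N+3)a_1$, then $i>3q/r$. Hence $ia_1/q_2>3a_1/r$, and $b$ is covered. Therefore

$$h_C\le(3q/r+N+4)a_1\le9a_1\sqrt q/\varepsilon.\qquad ■$$

## 5. Discussion

The first two theorems measure how far the items, acting together, can postpone the use of the best item. If each pairwise threshold is at most an integer $\kappa$ and $q\le y\kappa$, the worst case for large $y$ is of order $\kappa a_1\ln y/\ln\ln y$, regardless of $n$ and of the weights. The third theorem settles what can be deduced from the two best items alone.

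For computation one should use $\min\{h_A,h_C\}$, since the constant 34 makes Theorem 3.4 mainly a statement about the order of growth. We report no experiments and make no claim about the running time of solvers. Becker and Buriol (2019) argue that the best solvers gain little from such preprocessing.

Two questions remain. The first is the leading constant in Corollary 3.6. The second is whether a bound independent of $n$, like (2.1), holds for the multidimensional knapsack problem.
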